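# Sound Look-Ahead Shielding of Regular Safety Properties with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study shields that keep the probability of violating a regular safety property within the next $H$ steps at most $p$, at every timestep, in an unknown environment. An earlier theorem claims this guarantee for a switching shield after $\tilde O(H^2|\mathcal S|^2/\epsilon^2)$ visits to each state-action pair. We show that the switched system can exceed the threshold even with an exact model, and we give a shield that meets it wherever the backup policy does. Our shield is sound at every sample size. It admits plans with safety margin $\epsilon$ after
$$\tilde O\big(H\,[\,p(1+k)+p^2d\,]/\epsilon^2\big)$$
visits per pair, where $d$ bounds the number of successors of a pair and $k$ the number of irrecoverable, non-accepting ones. The dimension $d$ is thus multiplied by the *square* of the threshold. We prove a matching lower bound for each term.

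## 1 Introduction

Shielding [3] protects a reinforcement learning (RL) agent by replacing its risky decisions with those of a backup policy. When the dynamics are unknown, risk must be assessed on a learned model, and the question is how much data this takes.

The paper [1] poses this question for a step-wise constraint: at each timestep, a violation within $H$ steps should have probability at most $p$. Its main result, Theorem 6.5, asserts that a look-ahead shield enforces the constraint for every task policy, under two recoverability assumptions, once each state-action pair has been visited
$$O\Big(\frac{H^2|\mathcal S|^2}{\epsilon^2}\log\frac{|\mathcal A||\mathcal S|^2}{\delta}\Big)$$
times. We correct the guarantee and determine the right number of visits.

Our main observation is that the constraint itself makes estimation easier. Under a sound shield, future risk is at most $p$ whenever the task policy is in control. The task policy can therefore influence only the part of the risk function that lies below $p$, and only this part needs to be estimated uniformly over task policies. Our contributions are as follows:

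(1) We give a counterexample to Theorem 6.5 of [1], read as a statement about the switched system (Proposition 4.2).

(2) We introduce a *clipped* model checking recursion and bound its estimation error simultaneously for all task policies, including those trained on the same data (Proposition 5.3).

(3) We give a shield that is sound at every sample size, allows a policy update at every step, and needs no assumption that $H$ is large. It is permissive after $\tilde O(H[p(1+k)+p^2d]/\epsilon^2)$ visits per pair (Theorem 6.1).

(4) We show that no sound and permissive shield improves the dependence on $H$, $p$, $d$, $k$, $\epsilon$ or $\delta$ (Theorem 6.4).

## 2 Related Work

**Sample Complexity of Safety Certification.** The closest result is RecReg [7], which reduces the visit count of [1] by a factor $|\mathcal S|$. It enforces a global constraint through per-step risk budgets, and our counterexample does not concern it. Lu and Yi [13] certify chance constraints uniformly over policies using relative-entropy confidence sets. Their lower bound treats $d$ as a constant.

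The table lists visits per pair without logarithmic factors. For [13] it shows the safety term, with $H$ the effective horizon. The constraints in [7, 13] are imposed from the initial state, so those rows compare certification rates for related problems.

| | Visits per pair | When $\epsilon=\Theta(p)$ |
|---|---|---|
| [1, Theorem 6.5] | $H^2\lvert\mathcal S\rvert^2/\epsilon^2$ | $H^2\lvert\mathcal S\rvert^2/p^2$ |
| RecReg [7] | $H^2\lvert\mathcal S\rvert/\epsilon^2$ | $H^2\lvert\mathcal S\rvert/p^2$ |
| Lu and Yi [13] | $Hd/\epsilon^2$ | $Hd/p^2$ |
| This paper, upper and lower bound | $H[p(1+k)+p^2d]/\epsilon^2$ | $H[d+(1+k)/p]$ |

**Variance-Sensitive Analysis.** Summing variances along a trajectory saves a factor $H$ [4], and Hellinger distance gives second-order bounds for maximum likelihood models [16]. Arguments of this kind lead to the rate $Hpd/\epsilon^2$, which is our worst case $k=d$. What is new here is the further factor $p$ on the dimension, and its optimality. Our hard instances combine long self-loops [4] with the paired perturbations used in distribution testing [14] and reward-free exploration [11].

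**Shielding.** Probabilistic shields with guarantees have been built for known models [9], learned robust models [8] and offline data [6]. Retaining a verified plan together with a fallback is the principle of predictive safety filters and model predictive shielding [12, 15]. It is known in receding-horizon control that replanning can spend the same risk allowance repeatedly [10]. Our counterexample produces this effect under the assumptions of [1].

## 3 Preliminaries

We write $u\wedge v$ and $u\vee v$ for minimum and maximum. Operations and inequalities on functions are pointwise.

**Product MDP.** Consider a labelled Markov decision process (MDP) with finite state set $\mathcal S$, finite action set $\mathcal A$, unknown transition function $P$ and known labelling $L$. Each $P(\cdot\mid s,a)$ has at most $d$ successors. The choice $d=|\mathcal S|$ is always valid.

A regular safety property is given by a deterministic finite automaton, with states $\mathcal Q$ and transition function $\Delta$, that accepts its bad prefixes [5]. Let $X=\mathcal S\times\mathcal Q$, and let $F\subseteq X$ be the accepting product states. Extensions of bad prefixes are bad, so we may assume that the automaton never leaves its accepting set. For $x=\langle s,q\rangle$ put
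$$P_{x,a}f=\sum_{s'}P(s'\mid s,a)\,f\big(\langle s',\Delta(q,L(s'))\rangle\big).$$

**Policies and Risk.** A policy is a map $\mu:X\to Dist(\mathcal A)$, and $P^\mu f(x)=\sum_a\mu(a\mid x)P_{x,a}f$. Its $h$-step risk is
$$r_h^\mu=(P^\mu)^h1_F,$$
the probability of $\lozenge^{\le h}accept$. This is nondecreasing in $h$. We denote the backup policy by $\beta$ and write $b_h=r_h^\beta$. A *plan* is a finite sequence of policies, to be played for one step each. The plan consisting of $h$ copies of $\pi$ is $\pi^h$.

**Irrecoverable States.** Fix $0<\epsilon\le p<1$, $\delta\in(0,1)$ and $H\ge1$. Following [1], a state is *irrecoverable* if every policy eventually reaches $F$ from it with probability at least $p$. The other states are *recoverable*. We call $\beta$ *admissible* if $b_H\le p$ at all recoverable states.

Assumption 6.4 of [1] requires an admissible backup and a *non-critical* initial state, meaning one from which no policy can reach $F$ within $H$ steps. Assumption 6.3 of [1] forbids transitions from non-critical to irrecoverable states. It also requires that a minimal reachability probability equal to $p$ be attained within fewer than $H$ steps.

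## 4 Problem Setup

A learner proposes a task policy $\pi_t$ at each time $t$, in any way that depends on the past. Let $\mathcal G_t$ denote the whole history just before action $a_t$ is drawn, including $x_t$ and $\pi_t$. For windows that extend past the end of an episode, we let the system run on. Stopping earlier can only lower the risk.

**Problem 4.1 (Closed-loop step-wise constraint).** *Choose actions from the task and backup policies so that*
$$\Pr(x_{t+H}\in F\mid\mathcal G_t)\le p\qquad\text{whenever }x_t\text{ is recoverable},$$
*where the probability is taken under the system that is actually run.*

This is the constraint in Problem 4.1 of [1]. Some restriction on $x_t$ is unavoidable, since the probability is $1$ on $F$. Always playing an admissible backup solves the problem without data. A visit count is therefore meaningful only together with a guarantee that safe task policies are left alone, and we will prove both.

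The shield of [1] plays $\pi$ at $x$ if $r_H^\pi(x)\le p$ and plays $\beta$ otherwise. Call this the *$1$-hold shield*. More generally, the *$\ell$-hold shield* plays $\beta$ for $\ell$ steps after a failed test.

**Proposition 4.2.** *Let $H\ge3$, $\ell\ge1$ and $0<\lambda\le p$. There is an instance satisfying Assumptions 6.3 and 6.4 of [1], with a backup of zero risk outside $F$, on which the $\ell$-hold shield with the exact model behaves as follows. At time $H$ it is surely in a recoverable state, and its probability of a violation in the next $H$ steps is*
$$1-(1-\lambda)^{\lceil H/(\ell+1)\rceil}.$$

For $\ell\le H-2$ and $\lambda$ close to $p$ this exceeds $p$. For $\ell=1$ it tends to $1$ as $H$ grows. If $\lambda<p$, every sufficiently accurate estimate leads to the same decisions. Theorem 6.5 of [1] therefore fails for the switched system, and more data cannot repair it.

## 5 Model checking

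**Clipped model checking.** A sound test has to anticipate later interventions. At a future step, either the backup takes over, or the shield certifies that the risk is at most $p$. The following recursion covers both cases.

**Definition 5.1 (Clipped risk).** *Let $W[\varnothing]=1_F$. For a plan $M=(\mu,M')$ of length $h\ge1$, let*
$$Z[M]=P^\mu W[M'],\qquad W[M]=b_h\vee\big(p\wedge Z[M]\big).\tag{1}$$

Without the clipping at $p$, this is an optimal stopping recursion. So $Z[M]$ is at most the worst risk of following $M$ up to a stopping time and $\beta$ afterwards. Induction on (1) also gives
$$b_h\le r_h^\pi\ \text{ for all }h\le H\quad\Longrightarrow\quad Z[\pi^H]\le r_H^\pi.\tag{2}$$
Thus, when the backup is no riskier than the task policy, the clipped risk is at most the quantity tested in [1].

The property that drives our bound is
$$W[M]\vee p=b_h\vee p.\tag{3}$$
Above level $p$, the function $W[M]$ does not depend on the policies in the plan.

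**Assumption 5.2.** *One of the following holds, for a known $k$.*

*(A) Learned backup. There is a set $J\subseteq X\setminus F$, independent of the data, such that each $(x,a)$ has at most $k$ successors in $J$ and every backup used has $b_H\le p$ outside $J\cup F$. The set $J$ need not be known.*

*(B) Fixed backup. The backup is arbitrary but is chosen before the data are collected, and $k=0$.*

Admissible backups satisfy (A) with $J$ the non-accepting irrecoverable states. *Every* backup satisfies (A) with $J=X\setminus F$ and $k=d$. The assumption therefore excludes no instance and only determines the rate.

**Model checking with approximate models.** Put
$$\Lambda=\ln\frac{5|\mathcal S||\mathcal Q||\mathcal A|H^2}{\delta},\qquad m=\Big\lceil\frac{960\,p\,(\Lambda+k+pd)}{\epsilon^2}\Big\rceil,\qquad N=Hm.\tag{4}$$
For a pair with $\#(s,a)$ visits, let $j=H\wedge\lfloor\#(s,a)/m\rfloor$. Let $\widehat P(\cdot\mid s,a)$ be the empirical distribution of its first $jm$ successors, or any distribution if $j=0$. For $x=\langle s,q\rangle$ define the penalty
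$$\kappa(x,a)=\begin{cases}0&x\in F,\\ \epsilon/(4j)&x\notin F,\ j\ge1,\\ 2&x\notin F,\ j=0,\end{cases}$$
and let $\kappa^\mu(x)=\sum_a\mu(a\mid x)\kappa(x,a)$. Starting from $\hat b_0=\widehat W[\varnothing]=1_F$, compute
$$\hat b_h=\kappa^\beta+\widehat P^\beta\hat b_{h-1},\qquad \widehat Z[M]=\kappa^\mu+\widehat P^\mu\widehat W[M'],\qquad \widehat W[M]=\hat b_h\vee\big(p\wedge\widehat Z[M]\big).$$
For a plan of length $H$ this takes $O(H|\mathcal S||\mathcal Q||\mathcal A|d)$ operations.

To measure how well the data cover a plan, start from $B_0=U[\varnothing]=0$ and set
$$B_h=\kappa^\beta+\widehat P^\beta B_{h-1},\qquad U[M]=\kappa^\mu+\widehat P^\mu\big(B_{h-1}\vee U[M']\big).$$
So $U[M]$ is the expected total penalty in the learned model, maximized over the time of handover to $\beta$. If every pair has $N$ visits, then $\kappa\le\epsilon/(4H)$, and $U[M]\le\epsilon/4$ for all plans of length $H$. At a given state, it is enough that the pairs reachable within $H$ steps under the plan and a handover have $N$ visits.

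**Proposition 5.3.** *Under Assumption 5.2, with probability at least $1-\delta$, the following hold simultaneously for all visit counts, all backups used, all plans $M$ of length $H$ and all $x\in X$:*

*(1) If $\widehat Z[M](x)\le p-\epsilon/4$, then $Z[M](x)\le p$.*

*(2) If $Z[M](x)\le p-\epsilon$ and $U[M](x)\le\epsilon/4$, then $\widehat Z[M](x)\le p-\epsilon/4$.*

The same method recognizes policies that need no shield, whatever the quality of the backup.

**Corollary 5.4.** *Suppose each pair has $N$ visits, with $k=0$ in (4). There is a polynomial-time test such that, with probability at least $1-\delta$, simultaneously for all policies $\pi$, it accepts if $\max_{x\notin F}r_H^\pi(x)\le p-\epsilon$ and rejects if $\max_{x\notin F}r_H^\pi(x)>p$.*

## 6 Shielding the policy

The shield keeps a queue of policies for the next $H$ steps. New task policies join at the back, and a failed test replaces the whole queue with the backup. Once a window has been checked, the only possible change within it is a handover to $\beta$, which (1) already accounts for.

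> **Algorithm 1** Queued shielding with clipped model checking
>
> **for** each episode **do**
> - Fix the current backup $\beta$. Compute $\widehat P$ and $\kappa$ from all data so far.
> - Fill the queue with $H-1$ copies of the current task policy.
> - **for** $t=0,1,\dots$ **do**
>   1. Append $\pi_t$ to the queue. Call the resulting plan $M_t$.
>   2. If $\widehat Z[M_t](x_t)>p-\epsilon/4$, *override*: replace all $H$ entries of the queue by $\beta$.
>   3. Remove the first entry $\mu$ and play $a_t\sim\mu(\cdot\mid x_t)$.

**Global Safety Guarantees.** We can now state the main result. The data may come from any adaptive process, including earlier episodes.

**Theorem 6.1.** *Under Assumption 5.2, for any learner, with probability at least $1-\delta$ the following hold in every episode and at every time $t$.*

*(1) Soundness. Whatever the visit counts,*
$$\Pr(x_{t+H}\in F\mid\mathcal G_t)\le p\vee b_H(x_t).$$

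*(2) Permissiveness. There is no override at time $t$ if $Z[M_t](x_t)\le p-\epsilon$ and $U[M_t](x_t)\le\epsilon/4$. The second condition holds automatically if, by the start of the episode, each pair has been visited*
$$N=O\Big(\frac{H}{\epsilon^2}\Big[p\log\frac{|\mathcal S||\mathcal Q||\mathcal A|H}{\delta}+pk+p^2d\Big]\Big)$$
*times.*

**Corollary 6.2.** *Suppose the backups are admissible and each $(x,a)$ has at most $k$ non-accepting irrecoverable successors. Then, with probability at least $1-\delta$, Algorithm 1 solves Problem 4.1 from the first episode onwards.*

This follows by taking $J$ to be the non-accepting irrecoverable states. It uses neither Assumption 6.3 of [1] nor a non-critical initial state. The count $N$ does not depend on the number or length of the episodes.

When $k=d$, the factor $|\mathcal Q|$ can be dropped from $\Lambda$ (Appendix A.2). So even in this worst case, $N$ is at most a constant multiple of the counts in [1] and [7], and it saves a factor $H/p$ over [7] up to logarithms.

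**Optimality.** For the lower bound we ask much less of a shield. An *instance* is an MDP and a property with recoverable initial states, in which each pair has at most $d$ successors, at most $k$ of them non-accepting and irrecoverable. A *shield* receives a dataset $D$ of $n$ independent samples per pair, a task policy $\pi$ and an admissible backup $\beta$. It outputs a controller, possibly randomized and history-dependent, that chooses at each step whether $\pi$ or $\beta$ supplies the action.

**Definition 6.3 (Reliable shield).** *A shield is reliable if the following hold on every instance.*

*(S) For every randomized learner $D\mapsto(\pi,\beta)$ with $\beta$ admissible, with probability at least $1-\delta$ the controller has $H$-step risk at most $p$ from each initial state.*

*(P) Let $(\pi,\beta)$ be fixed in advance, with $r_H^\pi\le p-\epsilon$ at all recoverable states and $b_h\le r_h^\pi$ for all $h\le H$. Then, with probability at least $1-\delta$, the controller almost surely follows $\pi$ until time $H$ or the first irrecoverable state.*

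By Theorem 6.1 and (2), Algorithm 1 is reliable with $n=N$.

**Theorem 6.4.** *There is an absolute constant $c>0$ with the following property. Let $H\ge2$, $p\le1/4$, $\epsilon\le p/128$, $\delta\le1/8$, $5\le d\le|\mathcal S|$ and $0\le k\le d$. Every reliable shield needs*
$$n\ \ge\ \frac{cH}{\epsilon^2}\Big[p\log\frac{|\mathcal S|}{\delta}+pk+p^2d\Big],$$
*even with two actions and an invariant property. The first and third terms are necessary even with a fixed backup of zero risk outside $F$.*

The two bounds differ only by a constant and by the factor $|\mathcal Q||\mathcal A|H$ inside the logarithm. They agree up to a constant whenever that factor is polynomial in $|\mathcal S|/\delta$.

## 7 Conclusion

A queue of policies and a clipped recursion enforce the step-wise constraint on the system that is actually run, with a visit count that is optimal up to the argument of one logarithm.

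The guarantee has some costs. Task policy updates take effect after $H-1$ steps, the model and backup are refreshed only between episodes, and model checking is tabular. As in [1], we do not prove that the learner collects the required visits or converges to optimal reward. Without those visits the shield remains sound but may be conservative.

## References

[1] Anonymous. 2024. Shielding Regular Safety Properties in Reinforcement Learning. Submitted to NeurIPS 2024.

[2] R. Agrawal. 2020. Finite-Sample Concentration of the Multinomial in Relative Entropy. arXiv:1904.02291.

[3] M. Alshiekh, R. Bloem, R. Ehlers, B. Könighofer, S. Niekum, and U. Topcu. 2018. Safe Reinforcement Learning via Shielding. In *AAAI*.

[4] M. G. Azar, R. Munos, and H. J. Kappen. 2013. Minimax PAC Bounds on the Sample Complexity of Reinforcement Learning with a Generative Model. *Machine Learning* 91.

[5] C. Baier and J.-P. Katoen. 2008. *Principles of Model Checking*. MIT Press.

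[6] M. F. L. Galesloot, T. Rhemrev, and N. Jansen. 2026. Robust Probabilistic Shielding for Safe Offline Reinforcement Learning. arXiv:2605.10293.

[7] A. W. Goodall and F. Belardinelli. 2026. RecReg: Recovery-based Shielding for Regular Safety Properties in Reinforcement Learning. arXiv:2610.23445.

[8] E. Hamel-De le Court, T. Badings, A. Abate, F. Belardinelli, and F. Fabiano. 2026. Robust Shielding for Safe Reinforcement Learning. arXiv:2606.00270.

[9] L. Heck, F. Macák, R. Andriushchenko, M. Češka, and S. Junges. 2026. Shields to Guarantee Probabilistic Safety in MDPs. arXiv:2605.10888.

[10] H.-J. Huang et al. 2021. Planning on a (Risk) Budget: Safe Non-Conservative Planning in Probabilistic Dynamic Environments. arXiv:2106.09127.

[11] C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. 2020. Reward-Free Exploration for Reinforcement Learning. In *ICML*.

[12] S. Li and O. Bastani. 2019. Robust Model Predictive Shielding for Safe Reinforcement Learning with Stochastic Dynamics. arXiv:1910.10885.

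[13] C. Lu and H. Yi. 2026. Learning Chance-Constrained MDPs with Bellman Distributional Certificates. arXiv:2609.30856.

[14] L. Paninski. 2008. A Coincidence-Based Test for Uniformity Given Very Sparsely Sampled Discrete Data. *IEEE Transactions on Information Theory* 54.

[15] K. P. Wabersich and M. N. Zeilinger. 2021. A Predictive Safety Filter for Learning-Based Control of Constrained Nonlinear Dynamical Systems. *Automatica* 129.

[16] Z. Wang, D. Zhou, J. C. S. Lui, and W. Sun. 2024. Model-based RL as a Minimalist Approach to Horizon-Free and Second-Order Bounds. arXiv:2408.08994.

## A Technical Proofs

In A.1 and A.6 the property is $\square\neg bad$, and the states $bad$ and $sink$ are absorbing. There we identify $X$ with $\mathcal S$ and $F$ with $\{bad\}$.

### A.1 Proof of Proposition 4.2

The initial state leads to a state $c_0$ along a deterministic path of $H$ steps, whatever the actions. The remaining states are $c_1,\dots,c_\ell$, $e_1,\dots,e_{H-1}$, $sink$ and $e_H=bad$. The task policy always plays action $1$ and the backup always plays action $0$.

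- Action $1$ at $c_0$ leads to $bad$ with probability $\lambda$ and to $c_1$ otherwise. It takes $c_i$ to $e_1$ for $i\ge1$, and $e_i$ to $e_{i+1}$ for $i<H$.
- Action $0$ takes $c_i$ to $c_{(i+1)\bmod(\ell+1)}$, and $e_i$ to $sink$ for $i<H$.

The backup never enters $bad$. Hence it is admissible, $bad$ is the only irrecoverable state, and all minimal reachability probabilities are $0$ or $1$. A state with a transition to $bad$ is critical. The initial state is non-critical because $bad$ cannot be reached before time $H+1$. Both assumptions of [1] therefore hold.

We have $r_H^\pi(c_1)=1$. Also $r_H^\pi(c_0)=\lambda$, since the route to $bad$ through $e_1$ takes $H+1$ steps from $c_0$. On the initial path, $r_H^\pi\le\lambda$. So the shield plays $\pi$ up to and at $c_0$, fails the test at $c_1$, and returns to $c_0$ after $\ell$ backup steps. In the $H$ steps starting at time $H$, it takes the risk $\lambda$ up to $\lceil H/(\ell+1)\rceil$ times, which gives the stated probability. □

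### A.2 A one-step inequality

Let $\theta=\epsilon/(8p)\le1/8$. For $u\in[0,1]$ and $z\in\{p,1\}$ define
$$K_z(u)=u\wedge z-\frac{(u\wedge z)^2}{2z},\qquad \psi_\pm(u)=u\pm\theta\big(K_1(u)+K_p(u)\big).$$
Since $K_z'(u)=(1-u/z)\vee0$, each $K_z$ is concave, nondecreasing and $1$-Lipschitz. Hence $\psi_+$ is concave, $\psi_-$ is convex, both are increasing and $3/2$-Lipschitz, and
$$(1-2\theta)u\le\psi_-(u)\le u\le\psi_+(u)\le(1+2\theta)u.\tag{5}$$
The curvature of $\psi_\pm$ will absorb the variance terms. It plays the role of the total variance argument in [4].

In case (A), let $\mathcal F$ be the set of $f:X\to[0,1]$ with $f=1$ on $F$ and $f\le p$ outside $J\cup F$. In case (B), let it be the set of $f:X\to[0,1]$ with $f\vee p=b_h\vee p$ for some $0\le h<H$. By (3), in both cases $\mathcal F$ contains $b_h$ and $W[M]$ for all plans $M$ of length $h<H$.

**Lemma A.1.** *With probability at least $1-\delta$, for all visit counts, all $(x,a)$ and all $f\in\mathcal F$,*
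$$\widehat P_{x,a}\psi_+(f)\le\psi_+(P_{x,a}f)+\kappa(x,a),\qquad \widehat P_{x,a}\psi_-(f)\ge\psi_-(P_{x,a}f)-\kappa(x,a).$$

*Proof.* If $x\in F$, both kernels stay in $F$, where $f=1$, and equality holds. If $x\notin F$ and $j=0$, the claim follows from $0\le\psi_\pm\le5/4$. So let $x\notin F$ and $n=jm$ with $1\le j\le H$. We drop the subscripts $x,a$. All variances are under $P$.

**(1) Concentration.** Attach to each $(s,a)$ an i.i.d. sequence of successors, whose $i$-th entry is revealed at the $i$-th visit. This does not change the law of the process, and $\widehat P$ is the empirical distribution of the first $n$ entries.

Agrawal [2] proves that, on an alphabet of size $v$,
$$\mathbb E\,e^{t\,\mathrm{KL}(\widehat P\|P)}\le(1-t/n)^{-(v-1)}\qquad(0\le t<n).$$
Let $\mathfrak h^2=\sum_i(\widehat P_i^{1/2}-P_i^{1/2})^2$, which is at most $\mathrm{KL}(\widehat P\|P)$. Markov's inequality with $t=n/2$ shows that, except with probability $e^{-\Lambda}$,
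$$\mathfrak h^2\le2(v-1+\Lambda)/n.\tag{6}$$
We require the following for every $j$.

- For each $(s,a)$, inequality (6) holds on its successors, where $v\le d$.
- In case (A), for each $(x,a)$, inequality (6) holds after merging the successors in $F$ into one symbol and those outside $J\cup F$ into another. Here $v\le k+2$.
- In case (B), for each $(x,a)$ and each of the $2H$ fixed functions $g=\psi_\pm(b_h\vee p)$, we have $|(\widehat P-P)g|\le\sqrt{2\Lambda\operatorname{Var}(g)/n}+\Lambda/n$. By Bernstein's inequality, each of these fails with probability at most $2e^{-\Lambda}$.

The total failure probability is at most $5|X||\mathcal A|H^2e^{-\Lambda}=\delta$.

**(2) Curvature.** Let $y=f\wedge z$. Since $K_z$ is quadratic on $[0,z]$ and nondecreasing,
$$PK_z(f)=K_z(Py)-\frac{\operatorname{Var}(y)}{2z}\le K_z(Pf)-\frac{\operatorname{Var}(y)}{2z}.$$
With $G=\frac\theta2\operatorname{Var}(f)+\frac\theta{2p}\operatorname{Var}(f\wedge p)$, this gives
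$$P\psi_+(f)\le\psi_+(Pf)-G,\qquad P\psi_-(f)\ge\psi_-(Pf)+G.$$
It remains to show that $|(\widehat P-P)\psi(f)|\le G+\kappa$ for $\psi\in\{\psi_+,\psi_-\}$.

**(3) Splitting at level $p$.** Write $\widehat P_i-P_i=2P_i^{1/2}\xi_i+\xi_i^2$, where $\xi_i=\widehat P_i^{1/2}-P_i^{1/2}$. Let $\operatorname{osc}(g)=\max g-\min g$. Centering $g$ at $Pg$ and applying Cauchy–Schwarz gives, for any $g$ and $\eta>0$,
$$|(\widehat P-P)g|\le2\mathfrak h\sqrt{\operatorname{Var}(g)}+\mathfrak h^2\operatorname{osc}(g)\le\eta\operatorname{Var}(g)+\mathfrak h^2\big(\eta^{-1}+\operatorname{osc}(g)\big).\tag{7}$$
Decompose
$$\psi(f)=g_1+g_2-\psi(p),\qquad g_1=\psi(f\wedge p),\quad g_2=\psi(f\vee p).$$

We have $\operatorname{Var}(g_1)\le\frac94\operatorname{Var}(f\wedge p)$ and $\operatorname{osc}(g_1)\le3p/2$. Take $\eta=2\theta/(9p)$, so that $\eta^{-1}+\operatorname{osc}(g_1)\le5p/\theta$. Then (6) and (7) give
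$$|(\widehat P-P)g_1|\le\frac\theta{2p}\operatorname{Var}(f\wedge p)+\frac{10p(d+\Lambda)}{\theta n}.\tag{8}$$

Next, $\operatorname{Var}(g_2)\le\frac94\operatorname{Var}(f)$ and $\operatorname{osc}(g_2)\le3/2$. Take $\eta=2\theta/9$. In case (A), $g_2$ is a function of the merged symbol, so (6) and (7) on the merged alphabet give
$$|(\widehat P-P)g_2|\le\frac\theta2\operatorname{Var}(f)+\frac{10(k+1+\Lambda)}{\theta n}.\tag{9}$$
In case (B), $g_2$ is one of the fixed functions in step (1). Its deviation is at most $\eta\operatorname{Var}(g_2)+\Lambda/(2\eta n)+\Lambda/n$, which also implies (9).

Adding (8) and (9), and using $\Lambda\ge1$ and (4),
$$|(\widehat P-P)\psi(f)|\le G+\frac{30(\Lambda+k+pd)}{\theta jm}\le G+\frac{\epsilon}{4j}.\qquad\square$$

If $k=d$, then (9) already follows from the first family of events in step (1). No union bound over $\mathcal Q$ is needed in that case.

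### A.3 Proof of Proposition 5.3

Work on the event of Lemma A.1. Averaging over actions and applying Jensen's inequality gives, for every policy $\mu$ and every $f\in\mathcal F$,
$$\psi_-(P^\mu f)\le\kappa^\mu+\widehat P^\mu\psi_-(f),\qquad \kappa^\mu+\widehat P^\mu\psi_+(f)\le\psi_+(P^\mu f)+2\kappa^\mu.\tag{10}$$
Induction with $\mu=\beta$ and $f=b_{h-1}$ yields
$$\psi_-(b_h)\le\hat b_h\le\psi_+(b_h)+2B_h\qquad(h\le H).\tag{11}$$

We claim that every plan $M$ of length $h\le H$ satisfies
$$\psi_-(W[M])\le\widehat W[M]\le\psi_+(W[M])+2\big(B_h\vee U[M]\big).\tag{12}$$
For $h=0$ this follows from (5). Let $M=(\mu,M')$ and assume (12) for $M'$. Apply the monotone map $g\mapsto\kappa^\mu+\widehat P^\mu g$, and then (10) with $f=W[M']$. This gives
$$\psi_-(Z[M])\le\widehat Z[M]\le\psi_+(Z[M])+2U[M].\tag{13}$$
Since $\psi_\pm$ are increasing,
$$\psi_\pm(W[M])=\psi_\pm(b_h)\vee\big(\psi_\pm(p)\wedge\psi_\pm(Z[M])\big).$$
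Together with (11), (13) and $\psi_-(p)\le p\le\psi_+(p)$, this proves (12) for $M$. So (13) holds for all plans of length $H$.

Recall that $2\theta p=\epsilon/4$. If $\widehat Z\le p-\epsilon/4=(1-2\theta)p$, then (5) and (13) give $Z\le p$. If $Z\le p-\epsilon$ and $U\le\epsilon/4$, they give
$$\widehat Z\le p-\epsilon+2\theta p+\epsilon/2=p-\epsilon/4.\qquad\square$$

### A.4 Proof of Corollary 5.4

Define $Z^\circ$, $W^\circ$ and $\widehat Z^\circ$ by replacing every $b_h$ and $\hat b_h$ with $1_F$. Accept $\pi$ if $\widehat Z^\circ[\pi^H]\le p-\epsilon/4$ on $X\setminus F$.

Each $W^\circ$ lies in the class $\mathcal F$ of case (A) with $J=\varnothing$, and Lemma A.1 for that class makes no reference to a backup. The argument of A.3, with $B_h=0$, therefore gives both implications of Proposition 5.3 for $Z^\circ$ and $\widehat Z^\circ$.

By induction $Z^\circ[\pi^H]\le r_H^\pi$, so every policy with margin $\epsilon$ is accepted. Conversely, if $\pi$ is accepted then $Z^\circ[\pi^H]\le p$ outside $F$. Since $W^\circ[\varnothing]\le W^\circ[\pi]$ and the recursion is monotone, $Z^\circ[\pi^h]$ is nondecreasing in $h$. The clipping is thus never active outside $F$, and $r_H^\pi=Z^\circ[\pi^H]\le p$ there. □

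### A.5 Proof of Theorem 6.1

Statement (2) is Proposition 5.3(2) together with (4). We prove statement (1) in three steps.

**(1) Monotonicity.** Appending a policy to the end of a plan cannot decrease $W$. For the empty plan, $W[\varnothing]=1_F\le b_1\le W[\mu]$. The general case follows by induction, since (1) is monotone and $b_h\le b_{h+1}$. By (1), the same then holds for $Z$ on nonempty plans.

**(2) Conditioning.** Fix an episode. Let $V$ be the event that the implication in Proposition 5.3(1) holds for all plans and states, with this episode's $\widehat P$, $\kappa$ and $\beta$. With probability at least $1-\delta$, these events hold in all episodes simultaneously. The event $V$ is determined at the start of the episode. So on $V$, later transitions still have conditional law $P$. We work on $V$.

**(3) Induction.** Let $M_t^{(h)}$ be the first $h$ entries of $M_t$, and let $R_{t,h}=\Pr(x_{t+h}\in F\mid\mathcal G_t)$. We show by induction on $h\le H$, for all $t$ at once, that
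$$R_{t,h}\le W[M_t^{(h)}](x_t).\tag{14}$$
For $h=0$ both sides equal $1_F(x_t)$. Let $h\ge1$.

Suppose there is an override at time $t$. The next $H$ actions are then drawn from $\beta$, because a later override can only replace entries with $\beta$. Hence $R_{t,h}=b_h(x_t)$, and (14) holds.

Suppose there is no override. By $V$ and step (1),
$$Z[M_t^{(h)}](x_t)\le Z[M_t](x_t)\le p.$$
Let $\mu$ be the first entry of $M_t$. Then $M_t^{(h)}=(\mu,M_{t+1}^{(h-1)})$. In particular, $M_{t+1}^{(h-1)}$ is determined by $\mathcal G_t$ and does not depend on the learner's next proposal. The induction hypothesis gives
$$R_{t,h}=\mathbb E[R_{t+1,h-1}\mid\mathcal G_t]\le P^\mu W[M_{t+1}^{(h-1)}](x_t)=Z[M_t^{(h)}](x_t).$$
The right side is at most $p$, so by (1) it is at most $W[M_t^{(h)}](x_t)$. This proves (14).

Finally, take $h=H$ and use $W[M_t]\le p\vee b_H$. □

### A.6 Proof of Theorem 6.4

All our instances are built from *hubs*. At a hub, the backup plays action $0$, which leads to $sink$. The task policy plays action $1$, which stays at the hub with probability $1-1/H$ and otherwise draws the next state from an exit distribution $\nu$. Unused states are unreachable copies of $sink$.

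The probabilities of exiting within $H$ and within $H-1$ steps are
$$\alpha=1-(1-1/H)^H>0.63,\qquad \alpha'=1-(1-1/H)^{H-1}\ge1/2.$$

Let $E$ be the event that the output controller almost surely follows $\pi$ until time $H$ or the first irrecoverable state. Within each family below, the instances have the same supports and the same irrecoverable states. So whether a controller has this property does not depend on the member of the family.

**(1) The logarithmic term.** Take $w=|\mathcal S|-2$ hubs, each a possible initial state, with exits only to $bad$ and $sink$. In instance $0$, every hub has $\nu(bad)=(p-\epsilon)/\alpha$, and so has task risk $p-\epsilon$. In instance $i\in\{1,\dots,w\}$, hub $i$ instead has $\nu(bad)=(p+\epsilon)/\alpha$. Both values are below $1/2$.

By (P), $\Pr_0(E^c)\le\delta$. By (S), $\Pr_i(E^c)\ge1-\delta$ for $i\ge1$. The chi-squared divergence of the altered row from the original is
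$$\chi^2\le\frac1H\Big(\frac{2\epsilon}{\alpha}\Big)^2\frac{2\alpha}{p-\epsilon}\le\frac{16\epsilon^2}{Hp}.$$
Under instance $0$, the $w$ likelihood ratios are independent, with mean $1$ and second moment $(1+\chi^2)^n$. Applying Cauchy–Schwarz to their average and $1_{E^c}$ gives
$$(1-\delta)^2\le\delta\big(1+(1+\chi^2)^n/w\big).$$
Since $\delta\le1/8$ and $|\mathcal S|\ge5$, it follows that $e^{n\chi^2}\ge w/(2\delta)\ge\sqrt{|\mathcal S|/\delta}$. Hence
$$n\ge\frac{Hp}{32\epsilon^2}\ln\frac{|\mathcal S|}{\delta}.\tag{15}$$

**(2) Two families with leaves.** Take a single hub as the initial state, and $2v$ leaves $(i,e)$ with $1\le i\le v$ and $e\in\{\pm1\}$. At a leaf, action $a$ leads to $bad$ with probability $y_a$ and to $sink$ otherwise. The leaves have total exit mass $\rho$. We use two choices of parameters.

| Family | $\rho$ | $y_0$ | $y_1$ | $v$ | Leaves | Backup at leaves |
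|---|---|---|---|---|---|---|
| I | $1/2$ | $0$ | $p/2$ | $\lfloor(d-3)/2\rfloor$ | recoverable | action $0$ |
| II (for $k\ge2$) | $p/2$ | $1/2$ | $1$ | $\lfloor(k\wedge(d-3))/2\rfloor$ | irrecoverable | same as task policy |

In both families $\rho(y_1-y_0)=p/4$, the bounds $d$ and $k$ are respected, and the backup is admissible and no riskier than the task policy.

Let $\gamma=32\epsilon/(\alpha'p)$, so that $\gamma\le64\epsilon/p\le1/2$. For $\sigma\in\{\pm1\}^v$ define
$$\nu_\sigma(i,e)=\frac{\rho(1+e\sigma_i\gamma)}{2v},\qquad \nu_\sigma(bad)=\frac{p+3\epsilon-\alpha'(\rho y_0+p/8)}{\alpha}\in(0,\tfrac12),$$
and give the remaining mass to $sink$.

For $\tau\in\{\pm1\}^v$, let $\pi_\tau$ play action $0$ at the leaves $(i,\tau_i)$ and action $1$ at the leaves $(i,-\tau_i)$. Write $\langle\sigma,\tau\rangle=v^{-1}\sum_i\sigma_i\tau_i$. In instance $\sigma$, the $H$-step risk of $\pi_\tau$ from the hub is
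$$\alpha\,\nu_\sigma(bad)+\alpha'\Big(\rho y_0+\frac p8\big(1-\gamma\langle\sigma,\tau\rangle\big)\Big)=p+3\epsilon-4\epsilon\langle\sigma,\tau\rangle.\tag{16}$$
For $\tau=\sigma$ this equals $p-\epsilon$. Recoverable leaves have risk at most $p/2$, so (P) applies to $\pi_\sigma$ in instance $\sigma$. On $E$, the controller's risk equals (16), since the two policies agree at irrecoverable leaves.

**(3) A learner that the shield cannot detect.** Draw $\sigma$ uniformly, and draw $D$ from instance $\sigma$. The learner samples $\tau$ from the posterior of $\sigma$ given $D$ and proposes $\pi_\tau$ with its backup. Then $(D,\tau)$ and $(D,\sigma)$ have the same law, so (P) gives $\Pr(E)\ge1-\delta$ for this learner as well.

Let $n_i$ be the number of samples that land in $\{(i,+1),(i,-1)\}$. Its law does not depend on $\sigma$, and $\mathbb E\,n_i=n\rho/(vH)$. The posterior of $\sigma_i$ depends only on the signs of these samples. Given $n_i$, let $Q_\pm$ be the law of the signs when $\sigma_i=\pm1$. Then
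$$\mathbb E\big[\mathbb E[\sigma_i\mid D]^2\,\big|\,n_i\big]=\sum\frac{(Q_+-Q_-)^2}{2(Q_++Q_-)}\le\sum\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2=2-2(1-\gamma^2)^{n_i/2}\le2n_i\gamma^2.$$
Given $D$, the vectors $\sigma$ and $\tau$ are independent and identically distributed. Therefore
$$\mathbb E\langle\sigma,\tau\rangle=\frac1v\sum_i\mathbb E\big[\mathbb E[\sigma_i\mid D]^2\big]\le\frac{2n\rho\gamma^2}{vH}.$$

Suppose $n\le vH/(8\rho\gamma^2)$. Then this mean is at most $1/4$, and Markov's inequality for $1+\langle\sigma,\tau\rangle$ gives $\Pr(\langle\sigma,\tau\rangle<3/4)\ge2/7$. By (16), the controller's risk exceeds $p$ with probability at least $2/7-\delta>\delta$. This contradicts (S) for some $\sigma$. Hence
$$n>\frac{vH}{8\rho\gamma^2}\ge\frac{vHp^2}{2^{15}\rho\,\epsilon^2}.$$

In family I, $v\ge d/6$ and $\rho=1/2$, so $n=\Omega(Hp^2d/\epsilon^2)$. In family II, $v\ge k/6$ and $\rho=p/2$, so $n=\Omega(Hpk/\epsilon^2)$. For $k\le1$, the latter bound follows from (15).

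The maximum of the three bounds is at least their average, which proves the theorem. Step (1) and family I use a fixed backup of zero risk outside $F$, which gives the final claim. □
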